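# Online Influence Maximization with Byzantine Users: Minimax Regret without a Corruption Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online influence maximization with $d$-dimensional edge features when up to $b$ users are Byzantine: an adaptive adversary controls their out-edges in every round, with no budget. Guarantees based on a corruption budget are vacuous here, even for $b=1$. No algorithm can guarantee more than the optimal spread of the network in which these users are silent. We give a polynomial-time algorithm, CA-IMLinUCB, that attains this spread, up to the approximation factor of its offline oracle, with regret $\tilde O(N\sqrt{d(d+b)T})$ over $T$ rounds. Here $N$ is the largest possible cascade size. With high probability, the algorithm never bans an honest user. We prove a matching lower bound and determine the optimal trade-off when $b$ is unknown, both up to logarithmic factors.

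## I. Introduction

Products and opinions spread through social networks by word of mouth. Influence maximization (IM) asks which few users should be seeded to make this spread as large as possible [2]. In the independent cascade model, an activated user activates each neighbor with some probability. In online influence maximization (OIM), these probabilities are learned from repeated campaigns. A network usually has far more users than there are campaigns, so the probabilities are modeled as a linear function of $d$ edge features [5].

Cheng, Nourani-Koliji and Maghsudi [1] introduced corrupted users into this problem. Their regret bound is linear in a corruption budget, and their experiments show that the damage depends on where the corrupted users sit. They leave open how to detect such users, how to obtain a location-dependent guarantee, and how to handle a dynamic adversary.

A bot, a hijacked account or a competitor's agent has no reason to stop misbehaving. One such user already makes the budget linear in $T$. We therefore drop the budget and bound only the *number* of corrupted users. They can always refuse to pass influence on, so the most one can guarantee is the optimal spread with their out-edges removed. We ask how quickly this value can be reached without knowing who they are.

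There are three difficulties.

1. All edges share one parameter, so an unimportant corrupted user can distort the estimates everywhere.
2. There is no honest majority in the data. Most observations in a feature direction may come from corrupted users, who also steer which honest users are observed.
3. A good estimate of the parameter is not enough, because a corrupted user can behave normally on average and fail exactly when it is pivotal.

Our contributions are as follows.

- We propose Capped and Audited IMLinUCB (CA-IMLinUCB). It caps each user's share of the Gram matrix in every direction and audits each user's effect on the final spread. It runs in polynomial time and calls a standard offline oracle once per round.
- We prove regret $\tilde O(N\sqrt{d(d+b)T})$ against a fully adaptive adversary. Apart from the reward scale $N$, the size of the network does not appear. Users whose total corruption is at most $C$ can be kept in the benchmark at an extra cost of $\tilde O(NdbC)$.
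- We show that both terms are minimax optimal up to logarithmic factors.
- With no knowledge of the corruption at all, we obtain regret $\tilde O(N(d+b)\sqrt T)$. This is one point on a trade-off curve that we also show to be optimal.

Section II reviews earlier work and Section III states the model. Sections IV and V give the algorithm and its guarantees, and Section VI concludes. All proofs are in the appendix.

## II. Related Work

### A. IM Related Work

References [3], [4] treat OIM as a combinatorial bandit with triggered arms, and [5] introduces linear features. Without corruption, [7] gives regret $\tilde O(nd\sqrt{mT})$ on graphs with $n$ nodes and $m$ edges. References [6], [7] remove the factor $\sqrt m$ under an additional smoothness condition.

The closest work is [1]. For a per-user budget $C'$, its worst-case bound is $\tilde O(dnm\sqrt T+dnm^2C')$. Fully adversarial methods [8], [9] need no budget, but they do not use features and must explore the users individually.

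### B. Bandits with Corruption Related Work

Reference [10] introduces corruption budgets. Sharp bounds for linear models appear in [11], [12], [13], and [14] detects corrupted users in clustered bandits. All these regret bounds grow with the budget.

In Byzantine collaborative bandits [15], [16], the honest agents all face the same bandit. Here each user reveals only its own edges. Reference [17] shows that one misspecified arm can force linear regret if that arm counts in the benchmark. Offline regression with outlier tasks is studied in [18], [19], [20].

We build on several known ideas:

- uncertainty and variance weights [11], [21];
- the method of mixtures and the log-determinant potential [22];
- spectral filtering inside gradient descent [23], [24];
- statistical identification of deviating players [25], [26];
- combining bandit algorithms by an optimistic index [27];
- Pareto-type lower bounds [28].

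To our knowledge, the matrix-valued user cap, its pairing with per-user estimates, and the audit of cascade increments are new.

## III. Problem Setup

### A. Notation

We write $\|x\|_A=\sqrt{x^\top Ax}$ and use $\preceq$ for the positive semidefinite order. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithms.

| Symbol | Meaning |
|---|---|
| $\mathcal G=(\mathcal V,\mathcal E)$ | Directed graph without parallel edges |
| $\mathcal E_u$ | Out-edges of user $u$ |
| $\mathcal S_t$, $K$ | Seed set of round $t$ and its maximum size |
| $X_t$ | Number of users activated in round $t$ |
| $N$ | Known bound on the number of users reachable from a seed set |
| $b\ge1$ | Bound on the number of corrupted users |
| $C\ge0$ | Tolerance, chosen by the agent |

One can always take $N=n=|\mathcal V|$.

### B. Influence Maximization

Let $f_p(\mathcal S)$ be the expected number of users reachable from $\mathcal S$ when each edge $e$ is live independently with probability $p(e)$. It is nondecreasing in $p$. On input $p$, an $(\alpha,\gamma)$-approximation oracle returns a seed set $\mathcal S$ with $\mathbb E f_p(\mathcal S)\ge\alpha\gamma\max_{|\mathcal S'|\le K}f_p(\mathcal S')$.

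**Assumption 1.** The true probabilities are $p(e)=x_e^\top\theta$. The features $x_e\in\mathbb R^d$ are known, $\|x_e\|_2\le1$, and $\|\theta\|_2\le\Theta$ for a known $\Theta\ge1$.

### C. Online Influence Maximization with Byzantine Users

Each cascade is unrolled one user at a time, breadth first with a fixed tie-breaking rule. We number these *activations* $i=1,2,\ldots$ across all rounds, so there are at most $NT$ of them. Activation $i$ is the $k_i$-th activation of user $u_i$.

At activation $i$, the adversary chooses probabilities $q_i(e)\in[0,1]$ for $e\in\mathcal E_{u_i}$. Independent outcomes $y_i(e)\sim\mathrm{Bernoulli}(q_i(e))$ then decide which edges are live. The agent observes these outcomes, which is the usual edge semi-bandit feedback. The corruption of the activation is
$$c_i=\sum_{e\in\mathcal E_{u_i}}|q_i(e)-p(e)|,$$
and we say that $u_i$ *deviates* if $c_i>0$.

**Assumption 2.** The set $\mathcal U$ of users who ever deviate has size at most $b$. The choice of $q_i$ may depend on $\theta$, the algorithm, the current seed set and all earlier outcomes, including those of the current round.

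For $\mathcal B\subseteq\mathcal V$, let $\mathrm{OPT}(\mathcal B)$ be the optimal expected spread after setting $p=0$ on the out-edges of $\mathcal B$. Let $\mathcal U_t\subseteq\mathcal U$ contain the users whose total corruption before round $t$ exceeds $C$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\alpha\gamma\,\mathrm{OPT}(\mathcal U_t)-X_t\big).\tag{1}$$

**Remark 1.** The tolerance does not restrict the adversary, and the main case is $C=0$. A larger $C$ only makes the benchmark harder to meet. We always have $\mathrm{OPT}(\mathcal U_t)\ge\mathrm{OPT}(\mathcal U)$.

## IV. A Capped and Audited Bandit Solution

The algorithm takes a confidence level $\delta\in(0,1]$ and a rate $\eta\in(0,1/2]$. For a sufficiently large absolute constant $\zeta$, set
$$L=\Big\lceil\log_2\frac{2dbNT\Theta}{\delta}\Big\rceil,\quad \mu=36bL,\quad \rho^2=\zeta\Big(L+\frac db\Big),\quad \kappa=\max\Big\{1,\frac{4C}{\rho^2}\Big\},\quad \epsilon_0=\frac1{N^2T}.\tag{2}$$

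**Intervals.** A *certificate* is a pair $(\vartheta,A)$. It assigns to edge $e$ the interval with center $x_e^\top\vartheta$ and radius $\rho\|x_e\|_{A^{-1}}$. Users collect certificates over time.

For $e\in\mathcal E_u$, let $[\ell_t(e),h_t(e)]$ be the intersection of $[0,1]$ with the intervals of all certificates that $u$ holds at the start of round $t$. Let $w_t(e)$ be the smallest of their radii, or $\epsilon_0$ if that is larger. The variance proxy is
$$s_t(e)=\max\big\{\min\{h_t(e),1-\ell_t(e)\},\ \kappa w_t(e)\big\}.\tag{3}$$
For an activation $i$ in round $t$, we write $w_i,s_i$ for $w_t,s_t$, and sums over $e$ range over $\mathcal E_{u_i}$.

**Capped reports.** The algorithm maintains a Gram matrix $M_i$, with $M_0=\Theta^{-2}I$. Write $P_i=M_i/\mu$. For an activation of an unbanned user, define
$$\Sigma_i=\sum_e\frac{x_ex_e^\top}{s_i(e)},\qquad A_i=P_{i-1}+k_i\Sigma_i,\qquad \tilde x_{i,e}=\frac{P_{i-1}A_i^{-1}x_e}{s_i(e)},\tag{4}$$
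$$W_i=\sum_e\tilde x_{i,e}x_e^\top,\qquad z_i=\sum_e\tilde x_{i,e}\,y_i(e),\qquad M_i=M_{i-1}+W_i.\tag{5}$$
For a banned user, $W_i=0$ and $z_i=0$. Let $W_i^u$ and $z_i^u$ be the sums of $W_j$ and $z_j$ over the activations $j\le i$ of user $u$.

The matrix $P_{i-1}A_i^{-1}$ replaces the scalar confidence weight of [1], [11]. It shrinks a report only in the directions that this user would otherwise dominate.

**Global estimate.** To compute $\hat\theta_i$, start from $\vartheta=0$ and repeat the following step $2L$ times. Put $r^u=z_i^u-W_i^u\vartheta$ and
$$\lambda(\omega)=\max_{\|a\|_{M_i}\le1}\sum_u\omega_u(a^\top r^u)^2 .$$
Minimize $\lambda(\omega)$, to additive accuracy $1/b$, over $\omega\in[0,1]^{\mathcal V}$ with $\sum_u(1-\omega_u)\le b$. This is a semidefinite program. Then update
$$\vartheta\leftarrow\vartheta+M_i^{-1}\Big(\sum_u\omega_ur^u-M_0\vartheta\Big).\tag{6}$$

**Local estimates.** The information removed by the cap is still used for the user's own edges. Let $i$ be the $k$-th activation of $u$, and let $\mathcal I_i$ consist of its $k$-th through $(2k-1)$-th activations. Once these have occurred, $u$ alone receives the certificate $(\tilde\theta_i,A_i)$, where
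$$\tilde\theta_i=A_i^{-1}\Big(P_{i-1}\hat\theta_{i-1}+\sum_{j\in\mathcal I_i}\sum_e\frac{x_e\,y_j(e)}{s_i(e)}\Big).\tag{7}$$

**Audit.** Let $\hat p_t$ be the vector given to the oracle in round $t$. At any point of that round, consider the expected final spread, divided by $N$, if the revealed edges keep their states and all other edges are drawn from $\hat p_t$. Let $\Phi_i^-$ and $\Phi_i^+$ be this value just before and just after $y_i$ is revealed. Define the uncertainty $\chi_i$, the ratio $G_i$ and the score $Z_i$ by
$$\chi_i=\sum_e\frac{w_i(e)^2}{s_i(e)},\qquad G_i=\frac{1-\eta\Phi_i^+}{1-\eta\Phi_i^-},\qquad Z_i=\tfrac12\ln G_i-(20+4\eta\kappa)\chi_i .\tag{8}$$
For banned users, $\chi_i=0$.

Activation $i$ is *audited* if the uncertainties of its round, up to and including $\chi_i$, sum to at most $1$. The ratios telescope along a cascade, so they divide the shortfall of the round among the users.

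**Algorithm 1: CA-IMLinUCB**

Set $\hat\theta_0=0$ and give every user the certificate $(\hat\theta_0,P_0)$. For $t=1,\ldots,T$:

1. Compute the intervals, and ban any user that has an empty one. Bans are permanent.
2. Set $\hat p_t=h_t$ on the out-edges of unbanned users and $\hat p_t=0$ elsewhere.
3. Play $\mathcal S_t=\mathrm{ORACLE}(\mathcal G,K,\hat p_t)$ and observe the cascade.
4. For each activation $i$ of the round in order, compute (4)–(6) and give $(\hat\theta_i,P_i)$ to every user.
5. Issue the local certificates (7) that have become available to unbanned users.
6. Estimate all $\Phi_i^\pm$ of the round to accuracy $1/T$ by simulation. Ban any user whose estimated scores, summed over some run of its consecutive audited activations, exceed $2\eta C+3L+1$.

**Remark 2.** A ban changes only the agent's model, and the user stays in the network. A round requires one oracle call, $O(NL)$ semidefinite programs, $O(NT^2L)$ simulated cascades, and linear algebra in dimension $d$.

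## V. Theoretical Analysis

Let $\mathcal F_i$ be the history up to and including the choice of $q_i$, but not $y_i$.

**Definition 1.** Activation $i$ is *valid* if $u_i$ is unbanned and the current interval of each $e\in\mathcal E_{u_i}$ contains $p(e)$. It is *clean* if, in addition, $u_i$ has not deviated at any activation $j\le i$. Both properties are $\mathcal F_i$-measurable.

The first lemma says that scores can drift upward only through corruption.

**Lemma 1.** At a valid activation, $\mathbb E[e^{Z_i}\mid\mathcal F_i]\le e^{2\eta c_i}$.

*Proof.* See Appendix B.

**Lemma 2.** With probability at least $1-5\delta/8$, all simulations in Step 6 are accurate and the following holds for every $t$. Each user outside $\mathcal U_t$ is unbanned in round $t$, and its intervals contain the true probabilities.

*Proof.* See Appendix C.

**Lemma 3.** There is a number $D_0=O(\rho^2dbL^3)$ such that, on every run,
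$$\sum_{t=1}^T\min\Big\{1,\sum_{i\text{ in round }t}\chi_i\Big\}\le D_0 .$$

*Proof.* See Appendix D.

These lemmas give the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $D=\zeta_1d(d+b)L^4$ for a suitable absolute constant $\zeta_1$. With probability at least $1-\delta$, no user is banned before its total corruption exceeds $C$, and for all $\tau\le T$,
$$\sum_{t\le\tau}\big(\alpha\gamma\,\mathrm{OPT}(\mathcal U_t)-X_t\big)\le N\Big(2\eta\tau+\frac D\eta+\zeta_1dbCL^3\Big).\tag{9}$$
With $\delta=1/T$ and $\eta=\min\{1/2,\sqrt{D/T}\}$,
$$R(T)=O\Big(NL^2\sqrt{d(d+b)T}+NL^3dbC\Big).\tag{10}$$

*Proof.* See Appendix E.

If $b$ is unknown, fix $\Gamma\ge1$ and keep copies $j=0,\ldots,\lceil\log_2T\rceil$ of Algorithm 1. Copy $j$ uses $b=2^j$, $C=0$, $\delta=1/T$ and $\eta=\min\{1/2,D_j/\Gamma\}$, where $D_j$ is its value of $D$.

Suppose copy $j$ has so far played $T_j$ rounds with total spread $Y_j$. In each round, run only a copy that maximizes the index $(Y_j+N\Gamma)/T_j$, taken to be infinite when $T_j=0$.

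**Theorem 2.** For every $b$ for which Assumption 2 holds, this algorithm satisfies
$$\mathbb E\sum_{t=1}^T\big(\alpha\gamma\,\mathrm{OPT}(\mathcal U)-X_t\big)=\tilde O\Big(N\Gamma+\frac{Nd(d+b)T}{\Gamma}\Big).$$
For $\Gamma=d\sqrt T$, the bound is $\tilde O(N(d+b)\sqrt T)$.

*Proof.* See Appendix F.

**Theorem 3.** Let $d\ge3$, $b\ge1$, $N\ge5$, $K=1$, $\Theta=2$ and $\alpha=\gamma=1$.

(i) For all $T$ and $C$, every algorithm has, on some instance,
$$R(T)=\Omega\Big(N\min\big\{T,\sqrt{d(d+b)T}+dbC\big\}\Big).$$

(ii) Suppose an algorithm has regret at most $N\Gamma$ whenever nobody deviates. Then it has regret $\Omega(N\min\{T,dbT/\Gamma\})$ on an instance with $|\mathcal U|\le b$ and $\mathrm{OPT}(\mathcal U)=\mathrm{OPT}(\emptyset)$.

*Proof.* See Appendix G.

Up to logarithms, Theorem 1 is therefore minimax optimal, and Theorem 2 gives the optimal trade-off for every $\Gamma\ge d\sqrt T$. In particular, up to $d$ Byzantine users do not change the minimax rate.

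**Remark 3 (Location).** With an exact oracle, Theorem 1 bounds the long-run loss per round, relative to the uncorrupted optimum, by $\mathrm{OPT}(\emptyset)-\mathrm{OPT}(\mathcal U)$. If the users in $\mathcal U$ stay silent, every algorithm loses at least this much. On every graph, this difference is thus the exact worst-case price of their positions.

**Remark 4 (The benchmark).** One cannot compete at these rates with the best seed of the *corrupted* network. A single user who raises its own probabilities can hide among $n$ identical users. This is an $n$-armed bandit, whose regret grows as $\sqrt{nT}$ (compare [17]).

**Remark 5 (The model of [1]).** Suppose each corrupted user shifts its out-edges by $c_{u,t}$, with $\sum_t|c_{u,t}|\le C'$, and let $\Delta$ be the largest out-degree. With $C=\Delta C'$, every $\mathcal U_t$ is empty.

Coupling each cascade with an uncorrupted one shows that replacing $X_t$ by $f_p(\mathcal S_t)$ changes (1) by at most $NbC$. Hence (10), divided by $\alpha\gamma$, bounds the scaled regret of [1]. Even with $b=n$, it gives $\tilde O(n\sqrt{d(d+n)T}+dn^2\Delta C')$ in place of $\tilde O(dnm\sqrt T+dnm^2C')$.

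## VI. Conclusion and Discussion

A corruption budget is not needed for feature-based OIM. Against $b$ Byzantine users, the minimax regret is $\tilde\Theta(N\min\{T,\sqrt{d(d+b)T}\})$, and it is attained with a standard offline oracle.

The results are theoretical, and we have not optimized constants or logarithms. The $d\sqrt T$ part of the lower bound uses exponentially many users, so for $b<d$ a better dependence on $d$ may be possible on smaller graphs. We also leave open the case of an adversary that sees the outcomes of honest users before they are activated.

## Appendix

### A. Auxiliary Facts

We use three standard inequalities.

- **Ville.** A nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$.
- **Freedman [29].** Let a martingale start at $0$, have increments bounded by $a$ in absolute value, and have total conditional variance at most $v$. Its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2v+2ax/3))$.
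- **Lieb–Tropp [30, Cor. 3.3 and Lemma 5.8].** For a fixed symmetric $H$ and independent random matrices $0\preceq Y_e\preceq I$,
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_eY_e\Big)\le\operatorname{tr}\exp\Big(H+2\sum_e\mathbb EY_e\Big).$$

The following facts hold on every run. Put $\beta=\rho\sqrt\mu$ and $\Lambda=1+N^4T^2$.

While a user is unbanned, its intervals are nested, so $w_t(e)$ and $s_t(e)$ are nonincreasing in $t$. Thus $\Sigma_i$ increases along its activations.

In (4), write $P=P_{i-1}$, $k=k_i$ and $H=P^{-1/2}\Sigma_iP^{-1/2}$. Then
$$W_i=P^{1/2}H(I+kH)^{-1}P^{1/2},\qquad \sum_es_i(e)\tilde x_{i,e}\tilde x_{i,e}^\top=P^{1/2}H(I+kH)^{-2}P^{1/2}.$$
So $W_i$ is symmetric, and
$$0\preceq\sum_es_i(e)\tilde x_{i,e}\tilde x_{i,e}^\top\preceq W_i\preceq\Sigma_i,\qquad W_i\preceq\frac{M_{i-1}}{\mu k_i}.\tag{11}$$

In particular $M_i$ increases, so $A_i$ dominates the matrix of every certificate that $u_i$ holds at the start of the round. Using also $P\preceq A_i$, we get
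$$\rho\|x_e\|_{A_i^{-1}}\le w_i(e)\le\frac{s_i(e)}\kappa,\qquad \|\tilde x_{i,e}\|_{M_{i-1}^{-1}}\le\frac{\|x_e\|_{A_i^{-1}}}{\sqrt\mu\,s_i(e)}\le\frac1\beta.\tag{12}$$

Finally, $\sum_{k\le T}1/k\le L$, an activated user has at most $N$ out-edges, and $s_i(e)\ge\epsilon_0$. So (11) gives
$$W_i^u\preceq\frac{M_i}{36b}\ \text{ for all }u,\qquad \Theta^{-2}I\preceq M_i\preceq\Lambda I.\tag{13}$$

### B. Proof of Lemma 1

We drop the index $i$. Let $Q$ be the law of $y$ under $\hat p_t=h$. Then $\mathbb E_QG=1$, and $G$ takes values in a subinterval of $[1/2,2]$ of length at most $2\eta$. Put $\phi=\sqrt G-1$. Then $|\phi|\le1/2$ and $\mathbb E_Q\phi=-\frac12\mathbb E_Q\phi^2$.

For another law $Q'$, write $\sqrt{Q'}=\sqrt Q+\nu$ and $\mathsf H^2=\sum_y\nu(y)^2$. Since $2\phi\sqrt Q\,\nu\le\frac12\phi^2Q+2\nu^2$,
$$\mathbb E_{Q'}\phi=\mathbb E_Q\phi+2\sum_y\phi\sqrt Q\,\nu+\sum_y\phi\nu^2\le\tfrac52\mathsf H^2 .$$

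Call an edge *regular* if $s=\min\{h,1-\ell\}$. Let $Q'$ be the product law with mean $p$ on regular edges and mean $h$ on the others. Squared Hellinger distance is subadditive over products, and $\ell\le p\le h$ with $h-\ell\le2w$. Therefore
$$\mathsf H^2\le\sum_{e\text{ regular}}(h-\ell)^2\Big(\frac1h+\frac1{1-\ell}\Big)\le8\chi .$$

On the other edges, $h-p\le2w=2\kappa w^2/s$. So the true law of $y$ is within total variation distance $c+2\kappa\chi$ of $Q'$. The range of $\sqrt G$ has length at most $2\eta$, and hence
$$\mathbb E[\sqrt G\mid\mathcal F]\le1+20\chi+2\eta(c+2\kappa\chi)\le\exp\big((20+4\eta\kappa)\chi+2\eta c\big).\qquad\blacksquare$$

### C. Proof of Lemma 2

At a clean activation $j$, put $\varepsilon_{j,e}=y_j(e)-p(e)$. Its variance is $\sigma_e^2=p(e)(1-p(e))\le s_j(e)$. Summing over the clean activations $j\le i$ of $u$ and over its out-edges, define
$$\xi_i^u=\sum_{j,e}\varepsilon_{j,e}\tilde x_{j,e},\qquad V_i^u=\sum_{j,e}\varepsilon_{j,e}^2\tilde x_{j,e}\tilde x_{j,e}^\top .$$

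**Step 1: quadratic variation of one user.** Let $u$ be the $l$-th distinct user to be activated, where $l\le NT$. Put
$$\Psi_i=\operatorname{tr}\exp\big(\beta^2M_i^{-1/2}V_i^uM_i^{-1/2}\big),$$
which equals $d$ before $u$ appears. Replacing $M_i$ by $M_{i-1}$ can only increase this trace, because $M^{-1/2}VM^{-1/2}$ has the same eigenvalues as $V^{1/2}M^{-1}V^{1/2}$.

At a clean activation $i$ of $u$, apply Lieb–Tropp to
$$Y_e=\beta^2\varepsilon_{i,e}^2M_{i-1}^{-1/2}\tilde x_{i,e}\tilde x_{i,e}^\top M_{i-1}^{-1/2}.$$
By (12), $Y_e\preceq I$. By (11), $\sum_e\mathbb EY_e\preceq\beta^2I/(\mu k_i)$. Thus
$$\mathbb E[\Psi_i\mid\mathcal F_i]\le\Psi_{i-1}\exp\big(2\beta^2/(\mu k_i)\big).$$
At all other activations, $\Psi_i\le\Psi_{i-1}$.

By Ville's inequality and a union bound over $l$, with probability at least $1-\delta/8$ we always have
$$\ln\Psi_i\le2\beta^2L/\mu+\ln(8dNT/\delta)\le3\beta^2L/\mu.$$
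Hence
$$V_i^u\preceq M_i/(12b)\quad\text{for all }u,i.\tag{14}$$

**Step 2: noise in every direction.** Let $\mathcal N$ be a $1/(4\sqrt\Lambda)$-net of the Euclidean ball of radius $\Theta$, with $|\mathcal N|\le(1+8\Theta\sqrt\Lambda)^d$. Put
$$\iota=\ln(32|\mathcal N|/\delta)=O(dL),\qquad\beta_0=6\sqrt{\iota+b}.$$
Since $\beta^2=36\zeta L(d+bL)$, a large $\zeta$ ensures $\beta_0\le\beta/20$.

Fix $a\in\mathcal N$. With the same range of summation as above, define
$$S_i^u=a^\top\xi_i^u,\qquad Q_i^u=\sum_{j,e}(a^\top\tilde x_{j,e})^2(\varepsilon_{j,e}^2+\sigma_e^2).$$
We stop all processes just before the first $i$ with $\|a\|_{M_i}>1$. This is allowed because $M_i$ is $\mathcal F_i$-measurable. Up to that time, (11), (13) and (14) give $Q_i^u\le1/b$.

By (11), the sum of $(a^\top\tilde x)^2\sigma^2$ over all clean activations is at most $1$. By (12) and the inequality $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\beta^2\sum(a^\top\tilde x)^2(\varepsilon^2-2\sigma^2)\big)$ is a supermartingale. So, except with probability $e^{-\iota}$,
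$$\sum_uQ_i^u\le3+\iota/\beta^2\le4.$$

For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Consequently, for any fixed reals $(\lambda_u)$, the process
$$\exp\sum_u\big(\lambda_uS_i^u-\lambda_u^2Q_i^u/2\big)$$
is a supermartingale. Taking all $\lambda_u=\sqrt\iota$, and then all $\lambda_u=-\sqrt\iota$, gives $|\sum_uS_i^u|\le3\sqrt\iota$, except with further probability $2e^{-\iota}$.

Averaging instead over independent $\lambda_u\sim\mathrm{Normal}(0,b)$ gives the supermartingale
$$\prod_u(1+bQ_i^u)^{-1/2}\exp\frac{b(S_i^u)^2}{2(1+bQ_i^u)}.$$
It stays below $e^\iota$ except with probability $e^{-\iota}$. Since $bQ_i^u\le1$ and $\sum_uQ_i^u\le4$, this gives $b\sum_u(S_i^u)^2\le4\iota+8b$.

Take a union bound over $\mathcal N$, at a total cost of $\delta/8$. If $\|a\|_{M_i}\le1$, the net point $a'$ nearest to $3a/4$ satisfies $\|a'\|_{M_i}\le1$ and $\|a-a'\|_{M_i}\le1/2$. So the supremum of any seminorm over the $M_i$-unit ball is at most twice its supremum over the net points in that ball. We conclude that, for all $i$ and all $\|a\|_{M_i}\le1$,
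$$\Big|\sum_ua^\top\xi_i^u\Big|\le\beta_0,\qquad b\sum_u(a^\top\xi_i^u)^2\le\beta_0^2.\tag{15}$$

**Step 3: the global estimate.** Fix $i$, and let $\mathcal B$ be the set of users who have deviated by activation $i$. Suppose that all activations of other users up to $i$ are valid. We show that (15) implies
$$\|\hat\theta_i-\theta\|_{M_i}\le\beta/2,\quad\text{that is,}\quad\|\hat\theta_i-\theta\|_{P_i}\le\rho/2.\tag{16}$$

Drop the index $i$. Let $v=\theta-\vartheta$, and let $\omega^*$ be the indicator of $\mathcal V\setminus\mathcal B$, which is feasible in the semidefinite program. For $u\notin\mathcal B$, we have $r^u=\xi^u+W^uv$. Since $M=M_0+\sum_uW^u$, the next iterate $\vartheta^+$ of (6) satisfies
$$M(\vartheta^+-\theta)=\sum_{u\notin\mathcal B}\xi^u-\sum_{u\in\mathcal B}W^uv-M_0\theta+\sum_u(\omega_u-\omega_u^*)r^u .$$

We bound the four terms in the $M^{-1}$-norm. The first is at most $2\beta_0$, by (15) and Cauchy–Schwarz over $\mathcal B$. The second is at most $\|v\|_M/36$, by (13). The third is at most $1$.

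For the fourth, let $\|a\|_M\le1$. By (13),
$$\sum_u(a^\top W^uv)^2\le\sum_u\|a\|_{W^u}^2\|v\|_{W^u}^2\le\frac{\|v\|_M^2}{36b}.$$
Together with (15), this gives $\sqrt{b\lambda(\omega^*)}\le\beta_0+\|v\|_M/6$. We also have $\sum_u|\omega_u-\omega_u^*|\le2b$ and $|\omega_u-\omega_u^*|\le\omega_u+\omega_u^*$. Cauchy–Schwarz therefore yields
$$\Big|\sum_u(\omega_u-\omega_u^*)a^\top r^u\Big|\le\sqrt{2b\big(2\lambda(\omega^*)+1/b\big)}\le2\beta_0+\frac{\|v\|_M}3+\sqrt2 .$$

Altogether,
$$\|\vartheta^+-\theta\|_M\le\tfrac12\|\vartheta-\theta\|_M+4\beta_0+\tfrac52.$$
The initial error is at most $\Theta\sqrt\Lambda\le2^{2L}$. After $2L$ steps, the error is at most $8\beta_0+6\le\beta/2$. This proves (16).

**Step 4: local estimates.** Fix a valid activation $i$ and the feature $x\ne0$ of an out-edge of $u_i$. Put
$$a_e=\frac{x^\top A_i^{-1}x_e}{s_i(e)\|x\|_{A_i^{-1}}}.$$
These coefficients are $\mathcal F_i$-measurable. By (12), $|a_e|\le1/(\rho\kappa)$. Since $k_i\Sigma_i\preceq A_i$, we also have $k_i\sum_ea_e^2s_i(e)\le1$. From (7) and $P_{i-1}\preceq A_i$,
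$$\frac{|x^\top(\tilde\theta_i-\theta)|}{\|x\|_{A_i^{-1}}}\le\|\hat\theta_{i-1}-\theta\|_{P_{i-1}}+\Big|\sum_{j\in\mathcal I_i}\sum_ea_e\big(y_j(e)-q_j(e)\big)\Big|+\frac1{\rho\kappa}\sum_{j\in\mathcal I_i}c_j .$$

Stop the middle sum before the total corruption of $u_i$ exceeds $C$. Since $q(1-q)\le p(1-p)+|q-p|$, its total conditional variance is at most $1+C/(\rho\kappa)^2\le5/4$. By Freedman's inequality, it stays below $\rho/4$ except with probability $2e^{-\rho^2/43}$. There are at most $N^2T$ pairs $(i,x)$, so for large $\zeta$ the total failure probability is at most $\delta/8$.

If (16) holds at $i-1$ and the user's total corruption is at most $C$, the right side is at most $\rho/2+\rho/4+\rho/4$. The local interval then contains the true probability.

**Step 5: the audit and induction.** Fix a starting activation $j\le NT$. By Lemma 1, the product of $e^{Z_i-2\eta c_i}$ over the valid audited activations $i\ge j$ of $u_j$ is a supermartingale. With probability at least $1-\delta/8$, all these products stay below $8NT/\delta\le e^{3L}$.

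By Hoeffding's inequality, all simulations are accurate with probability at least $1-\delta/8$. Each estimated score is then within $1/T$ of $Z_i$, so any sum for one user is off by at most $1$. Hence Step 6 of the algorithm does not ban a user whose activations have all been valid and whose total corruption is at most $C$.

Now work on the intersection of the five events above and induct on $t$. The claim holds for $t=1$ because $\|\theta\|_{P_0}\le\rho$. Suppose it holds through round $t$. Then Step 3 applies to every activation so far, so all global certificates are correct. A user outside $\mathcal U_{t+1}$ has had only valid activations. Its local certificates are correct by Step 4, so its intervals contain $p$ and are nonempty. It also passes the audit. This proves the claim for $t+1$. $\blacksquare$

### D. Proof of Lemma 3

For an activation of an unbanned user, put
$$g_i=\operatorname{tr}(A_i^{-1}\Sigma_i)=\sum_e\frac{\|x_e\|_{A_i^{-1}}^2}{s_i(e)}=\mu\operatorname{tr}(M_{i-1}^{-1}W_i).$$
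Otherwise put $g_i=0$. By (11), the eigenvalues of $M_{i-1}^{-1}W_i$ lie in $[0,1]$, where $x\le2\ln(1+x)$. Hence $g_i\le2\mu\ln(\det M_i/\det M_{i-1})$, and
$$g:=\sum_ig_i\le2\mu d\ln(\Lambda\Theta^2)=O(dbL^2).$$

All widths $w_t(e)$ lie in $[\epsilon_0,\beta\Theta]$. Let $k^*=2^J$ be the least power of two with $2^{k^*}\ge2\beta\Theta/\epsilon_0$. Then $k^*=O(L)$. Below we consider only unbanned users.

**Activations with $k_i<k^*$.** Call a round *quiet* if its values $g_i$ sum to at most $1/(2k^*)$. At most $2k^*g$ rounds are not quiet.

Consider a quiet round, and let $P$ be the latest global certificate matrix at its start. Since $M_j\preceq(1+g_j/\mu)M_{j-1}$, we have $P_{i-1}\preceq2P$ throughout the round. If $k_i<k^*$, then $k_i\Sigma_i\preceq k_ig_iA_i\preceq A_i/2$, so $A_i\preceq2P_{i-1}\preceq4P$. Thus $w_i(e)\le\max\{\epsilon_0,2\rho\|x_e\|_{A_i^{-1}}\}$, and
$$\chi_i\le N\epsilon_0+4\rho^2g_i.$$
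In quiet rounds, these activations therefore contribute at most $1+4\rho^2g$ in total.

**Activations with $k_i=k\ge k^*$.** For $0\le j\le J$, let the superscript $(j)$ denote values at the $\lfloor k/2^j\rfloor$-th activation of the same user. Fix an out-edge and put $a_j=w^{(j)}/w^{(0)}\ge1$. The intervals are nested, so
$$\min\{h^{(j)},1-\ell^{(j)}\}\le s^{(0)}+2w^{(j)}.$$
Also $\kappa w^{(j)}\le a_js^{(0)}$. Hence $s^{(j)}\le3a_js^{(0)}$.

We claim that
$$\frac{(w^{(0)})^2}{s^{(0)}}\le6\max_{1\le j\le J}\frac{(w^{(j-1)})^2}{s^{(j)}}.\tag{17}$$
Otherwise $6a_{j-1}^2<s^{(j)}/s^{(0)}\le3a_j$ for every $j$, that is, $2a_j>(2a_{j-1})^2$. Since $a_0=1$, this gives $2a_J>2^{k^*}$, contradicting $a_J\le\beta\Theta/\epsilon_0$.

Because $\lfloor k/2^{j-1}\rfloor\ge2\lfloor k/2^j\rfloor$, the local certificate with matrix $A^{(j)}$ is available at activation $(j-1)$. So $w^{(j-1)}\le\max\{\epsilon_0,\rho\|x_e\|_{(A^{(j)})^{-1}}\}$. Summing (17) over the out-edges gives
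$$\chi_i\le6\sum_{j=1}^J\big(N\epsilon_0+\rho^2g^{(j)}\big).$$
For each $j$, a given activation plays the role $(j)$ for at most $2^j$ values of $k$. These activations therefore contribute at most $6J+12k^*\rho^2g$.

Counting $1$ for each round that is not quiet, the sum in the lemma is $O(k^*\rho^2g+J)=O(\rho^2dbL^3)$. $\blacksquare$

### E. Proof of Theorem 1

Work on the event of Lemma 2 and fix $\tau\le T$. All sums below run over the first $\tau$ rounds.

**Upper bound on the log-ratios.** There are three kinds of audited activation.

1. *The user has not yet deviated.* These activations are clean. By Lemma 1 and Ville's inequality, with probability at least $1-\delta/8$ their scores sum to at most $3L$ for all $\tau$.
2. *The user has deviated and is unbanned.* For each of at most $b$ users, these activations form one run. The run without its last element passed the audit, and the last score is at most $\frac12\ln2$. So its scores sum to at most $2\eta C+6L$.
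3. *The user is banned.* Then $\hat p_t=0$ on its out-edges. Live edges can only increase the spread, so $\Phi_i^+\ge\Phi_i^-$ and $\ln G_i\le0$.

By Lemma 3, the audited uncertainties sum to at most $D_0$. Therefore
$$\frac12\sum_{i\text{ audited}}\ln G_i\le3L+b(2\eta C+6L)+(20+4\eta\kappa)D_0.\tag{18}$$

**Lower bound on the log-ratios.** Put $\bar f_t=f_{\hat p_t}(\mathcal S_t)/N$ and $\bar X_t=X_t/N$. The audited activations of a round form a prefix, so their log-ratios telescope. If the whole round is audited, their sum is
$$\ln\frac{1-\eta\bar X_t}{1-\eta\bar f_t}\ge\eta(\bar f_t-\bar X_t)-\eta^2 .$$
In any other round, the sum is at least $\ln(1-\eta)\ge\eta(\bar f_t-\bar X_t)-3\eta$. By Lemma 3, there are at most $D_0$ such rounds.

Combining this with (18) gives
$$\sum_{t\le\tau}(\bar f_t-\bar X_t)\le\eta\tau+O\Big(\frac{D_0+bL}\eta+\kappa D_0+bC\Big).\tag{19}$$
By (2), $D_0=O(d(d+b)L^4)$ and $\kappa D_0\le D_0+O(dbCL^3)$.

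**Optimism.** Let $F_t=\max_{|\mathcal S|\le K}f_{\hat p_t}(\mathcal S)$. By Lemma 2, $\hat p_t\ge p$ on the out-edges of all users outside $\mathcal U_t$. Hence $F_t\ge\mathrm{OPT}(\mathcal U_t)$.

Given the past, $\alpha\gamma F_t/N-\bar f_t$ has nonpositive mean and a range of length at most $1$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-\delta/8$ its partial sums are at most $\eta\tau/8+3L/\eta$ for all $\tau$. Adding (19) proves (9).

For (10), the failure event costs at most $\delta NT=N$. If $\sqrt{D/T}\le1/2$, substitute $\eta$ into (9). Otherwise $R(T)\le NT\le2N\sqrt{DT}$. $\blacksquare$

### F. Proof of Theorem 2

If $b>T$, then $\Gamma+dbT/\Gamma\ge T$ and the claim is trivial. Otherwise, let $j^*$ be the least index with $2^{j^*}\ge b$. On its own rounds, copy $j^*$ faces an adversary that satisfies Assumption 2, and all users who deviate there belong to $\mathcal U$. Put
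$$v=\alpha\gamma\,\mathrm{OPT}(\mathcal U)-2ND_{j^*}/\Gamma\le N.$$

With probability at least $1-1/T$, the index of copy $j^*$ is always at least $v$. This follows from (9) if $D_{j^*}/\Gamma\le1/2$, and from $v\le0$ otherwise.

On this event, every copy had index at least $v$ when it was last selected. Its final totals therefore satisfy $Y_j+N\Gamma\ge(T_j-1)v$. Summing over the copies gives
$$\sum_tX_t\ge Tv-N(\Gamma+1)\big(\lceil\log_2T\rceil+1\big).$$
Since $D_{j^*}=\tilde O(d(d+b))$, and the failure event costs at most $N$, the theorem follows. $\blacksquare$

### G. Proof of Theorem 3

**The graphs.** Let $n_0=\lfloor(N-1)/4\rfloor\ge N/8$. Take four disjoint directed paths with $n_0$ nodes each, whose edges have feature $(1,0)\in\mathbb R\times\mathbb R^{d-1}$.

Add *candidates*, each labeled by a unit vector $\varphi\in\mathbb R^{d-1}$. A candidate has an edge with feature $\frac12(1,\varphi)$ to the first node of each path. Let $\theta=(1,2\psi)$ with $\|\psi\|_2\le1/2$. Then path edges have probability $1$, and candidate edges have probability $\frac12+\varphi^\top\psi$.

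All candidate probabilities below lie in $[1/4,3/4]$. A candidate acting with probability $\pi$ has expected spread $1+4n_0\pi$. A path node has spread at most $n_0$ and reveals nothing. One play of a candidate contributes Kullback–Leibler (KL) divergence at most $22(\pi-\pi')^2$ between the values $\pi$ and $\pi'$.

We use the Bretagnolle–Huber inequality [31, Thm. 14.2]: if $\mathrm{KL}(\mathbb P\|\mathbb P')\le1$, then $\mathbb P(E)+\mathbb P'(E^c)\ge1/(2e)$ for every event $E$. A candidate has *type* $j$ if its label is the $j$-th basis vector.

**Part (ii).** Use one candidate of type $d-1$ and $b+1$ candidates of each type $j\le d-2$. The latter number $J=(d-2)(b+1)\ge db/3$. Let $\epsilon=\min\{1/8,J/(176\Gamma)\}$.

In the null instance, nobody deviates, $\psi_{d-1}=\epsilon$, and the other coordinates of $\psi$ vanish. Each play of one of the $J$ candidates costs $4n_0\epsilon$. So one of them, say $v$ of type $j$, is played at most $2\Gamma/(\epsilon J)$ times in expectation.

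In the alternative instance, also set $\psi_j=2\epsilon$. The other $b$ candidates of type $j$ are corrupted and act with probability $1/2$. Now $v$ is honest and optimal, and every other seed costs at least $4n_0\epsilon$.

Only plays of $v$ distinguish the two instances, so the divergence from the null to the alternative is at most $176\epsilon\Gamma/J\le1$. Let $E$ be the event that $v$ is played more than $T/2$ times. The two regrets then sum to at least
$$n_0\epsilon T/e=\Omega\big(N\min\{T,dbT/\Gamma\}\big).$$

**Part (i).** It suffices to prove each of three terms separately, each truncated at $T$.

*The term $\sqrt{dbT}$.* Apply part (ii) with $N\Gamma$ equal to the algorithm's worst-case regret. This gives $\Gamma=\Omega(\min\{T,\sqrt{dbT}\})$.

*The term $d\sqrt T$.* This is the standard hypercube argument [31, Ch. 24], with no corruption. Put $d'=d-1$ and $\epsilon=\min\{1/4,d'/(10\sqrt T)\}$. Use all labels $\sigma/\sqrt{d'}$ with $\sigma\in\{\pm1\}^{d'}$, and let $\psi=\epsilon\sigma^*/\sqrt{d'}$ for a uniformly random $\sigma^*$. Count the play of a path node as $\sigma=(1,\ldots,1)$, which only understates the regret.

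Each coordinate in which $\sigma$ differs from $\sigma^*$ costs $8n_0\epsilon/d'$. Instances that differ in one coordinate of $\sigma^*$ have divergence at most $88T\epsilon^2/d'^2\le1$. So each coordinate is wrong in at least $T/(8e)$ rounds on average. The average regret is at least $n_0\epsilon T/e=\Omega(N\min\{T,d\sqrt T\})$.

*The term $dbC$.* If $C<1$, then $\min\{T,dbC\}\le\sqrt{dbT}$ and the first term suffices. Otherwise let $k=\lfloor C\rfloor$. Use $b$ candidates of each of the $d-1$ types, and put $J=(d-1)b$ and $T_0=\min\{T,\lceil Jk/2\rceil\}$.

In the null instance, $\psi=0$ and nobody deviates. At most $J/2$ candidates are played more than $k$ times in the first $T_0$ rounds. So some candidate $v$, of type $j$, is played at most $k$ times in these rounds with probability at least $1/2$.

In the alternative instance, set $\psi_j=1/4$. The other candidates of type $j$ always act with probability $1/2$. Candidate $v$ does so for its first $k$ activations and is honest afterwards. At most $b$ users deviate. The total corruption of $v$ is at most $k\le C$, so the benchmark is $1+3n_0$ in every round.

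The two instances behave identically until $v$ is played for the $(k+1)$-th time. Hence, with probability at least $1/2$, each of the first $T_0$ rounds has conditional regret at least $n_0$. No round has negative conditional regret. Therefore
$$R(T)\ge n_0T_0/2=\Omega\big(N\min\{T,dbC\}\big).\qquad\blacksquare$$
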